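# For Which Linear Operators Does the Proximal Gradient Method for Trace Norm Regularization Converge Linearly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Zhou, So, and Luo proposed a Lipschitzian error bound for minimizing $h(\mathcal A(X))+\tau\|X\|_*$ with an arbitrary linear operator $\mathcal A$, and deduced that the proximal gradient method (PGM) converges linearly. The bound is now known to fail in general, and the existing repairs impose conditions on the unknown solution. In this paper, we determine the operators for which it holds for all $h$ and $\tau$. They are exactly those for which every optimal solution set is a point or a translated and scaled face of the trace norm ball. For every other operator, there is a least squares instance on which the PGM has objective error $\Omega(1/k^2)$ from an open set of starting points. We also show that every operator acquires the error bound after almost every change of basis in the feature space. In particular, for multi-task and multi-label learning with continuously distributed features, the PGM almost surely converges linearly for all labels and all $\tau$, at every sample size. The main tool is a classification of the parallel families of bounded spectrahedra that satisfy Hoffman's bound.

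## 1 Introduction

Matrix completion, matrix classification, multi-task learning, and multi-label learning all lead to problems of the form

$$\min_{X\in\mathbb R^{m\times n}}\{F(X)=f(X)+\tau\|X\|_*\},\qquad f(X)=h(\mathcal A(X)).\tag{1}$$

Here, $\|\cdot\|_*$ is the trace norm and $\tau>0$. The linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ describes the design, and the smooth convex loss $h$ carries the responses. Typically $\mathcal A$ has a large nullspace, so $f$ is not strongly convex.

For $\ell_1$ and group LASSO regularization, the nullspace does no harm. A Lipschitzian error bound holds for every operator [20], and the proximal gradient method (PGM) converges linearly by the analysis of Luo and Tseng [14]. Hou et al. [13] asserted the same for (1). Zhou and So [22] later reported a flaw in that proof and gave a counterexample to the bound. They also showed that the bound holds under strict complementarity; see [4, 9] for related results. Other works characterize uniqueness and stability of a given solution [5, 6, 12, 15]. For semidefinite systems, Sturm [18] bounds the deterioration of the error bound in degenerate cases, and Pataki [17] gives a normal form for the instances that lack strict complementarity.

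These results concern one instance at a time. However, a design is usually reused with many responses and many values of $\tau$. This suggests a question that, to our knowledge, has not been considered for general operators: *for which $\mathcal A$ is the assertion of [13] true as stated, that is, for all $h$ and $\tau$?*

We give a complete answer. It is sufficient that $\mathcal A$ be injective on the span of each face of the trace norm ball that is exposed by a matrix in the range of $\mathcal A^*$. This is the stability condition of [5, 15], imposed on all instances at once, and it forces the solution to be unique. Since error bounds are designed to accommodate multiple solutions, one might expect the condition to be far from necessary. We show that it is necessary up to a single kind of exception: within each such face, $\mathcal A$ may collapse one subface to a point, provided that it annihilates no other direction. When the measurements have rank one, the exception cannot occur, and linear convergence for all data is equivalent to uniqueness for all data.

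We then show that a failure of the bound can always be removed by changing the inner product that defines the trace norm. For every $\mathcal A$ and almost every $W$, the operator $X\mapsto\mathcal A(WX)$ satisfies the bound for all data. Genericity results are known for segments on the boundary of a convex body [10], for LASSO designs [19], and for linear perturbations of semialgebraic objectives [8]. Our proof is in the spirit of the last of these. The difference is that the perturbation preserves the structure of $\mathcal A$, such as the assignment of samples to tasks, and that the exceptional set does not depend on $h$ or $\tau$.

The key to the classification is a rigidity property of the positive semidefinite cone (Lemma 4.1). Let $\mathcal L$ be a space of traceless symmetric matrices. We show that all translates of $\mathcal L$ that meet the cone satisfy Hoffman's bound if and only if $\mathcal L$ consists of *all* traceless matrices supported on some subspace. The closest result that we know is due to Zheng and Ding [21, Theorem 3.6]. In a study of multiplier stability, they use a theorem of Barvinok [1] to classify the subspaces that satisfy a stronger spanning condition. Our proof ends with the same use of Barvinok's theorem. The new step is a perturbation argument showing that Hoffman's bound forces the required spanning condition once the common nullspace of $\mathcal L$ is removed.

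## 2 Preliminaries

### 2.1 Basic Setup

Let $\mathcal X$ and $v^*$ be the optimal solution set and optimal value of (1), and put $\psi=F-v^*$. We call the data $(h,\tau)$ *admissible* if $\tau>0$ and the following two assumptions hold.

**Assumption 2.1** *The function $h:\mathbb R^p\to\mathbb R$ has a Lipschitz continuous gradient and is strongly convex on every compact convex set.*

**Assumption 2.2** *Problem (1) has an optimal solution.*

Both assumptions hold for the square loss $h(z)=\|z-b\|_2^2/2$ and for the logistic loss with labels $\pm1$.

We write $\|\cdot\|$ for the spectral or operator norm, and we measure distances in the Frobenius norm. Let $\mathbb S^r$ be the space of symmetric $r\times r$ matrices, $\mathbb S^r_+$ its positive semidefinite cone, and $t(r)=r(r+1)/2$ its dimension. For a subspace $\mathcal H\subseteq\mathbb R^r$, define

$$\mathbb S(\mathcal H)=\{Z\in\mathbb S^r:\operatorname{range}Z\subseteq\mathcal H\},\qquad \mathbb S_0(\mathcal H)=\{Z\in\mathbb S(\mathcal H):\operatorname{tr}Z=0\}.$$

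Note that $\mathbb S_0(\mathcal H)=\{0\}$ when $\dim\mathcal H\le1$.

### 2.2 Certificates and the Optimal Solution Set

A *certificate* is a matrix $Y=\mathcal A^*(y)$ with $\|Y\|=1$. If the singular value $1$ has multiplicity $r$, then

$$Y=UV^T+Y',\qquad U^TY'=0,\quad Y'V=0,\quad\|Y'\|<1,$$

where $U$ and $V$ each have $r$ orthonormal columns. They are unique up to a common orthogonal factor on the right. It is well known that

$$\{X:\langle Y,X\rangle=\|X\|_*\}=\{UZV^T:Z\in\mathbb S^r_+\}.\tag{2}$$

The directions in the span of this cone that $\mathcal A$ annihilates are described by

$$\mathcal L_Y=\{Z\in\mathbb S^r:\mathcal A(UZV^T)=0\}.$$

Every $Z\in\mathcal L_Y$ is traceless, because $\operatorname{tr}Z=\langle Y,UZV^T\rangle=y^T\mathcal A(UZV^T)$.

The following reduction is essentially contained in [22]. A short proof is given in the supplementary material.

**Proposition 2.3** *Let $(h,\tau)$ be admissible, let $\bar X\in\mathcal X$, and put $Y=-\nabla f(\bar X)/\tau$.*

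*(a) If $\|Y\|<1$, then $\mathcal X=\{0\}$ and $\psi(X)\ge\tau(1-\|Y\|)\|X\|_F$.*

*(b) Otherwise, $Y$ is a certificate, $\bar X=U\bar ZV^T$ for some $\bar Z\succeq0$, and*

$$\mathcal X=\{UZV^T:Z\in(\bar Z+\mathcal L_Y)\cap\mathbb S^r_+\}.\tag{3}$$

*Moreover, for every bounded set there is a constant $C$ such that each $X$ in the set admits a $Z\in\mathbb S^r_+$ with*

$$\|X-UZV^T\|_F+\operatorname{dist}(Z,\bar Z+\mathcal L_Y)\le C\sqrt{\psi(X)}.\tag{4}$$

In particular, $\mathcal X$ is compact, so the convex function $F$ has bounded level sets.

Conversely, every certificate $Y=\mathcal A^*(y)$ and every $\bar Z\succeq0$ arise in this way, for any given $\tau>0$. Indeed, take $\bar X=U\bar ZV^T$ and the square loss with

$$b=\mathcal A(\bar X)+\tau y.\tag{5}$$

Then $-\nabla f(\bar X)/\tau=Y\in\partial\|\bar X\|_*$.

### 2.3 The Proximal Gradient Step and the Error Bound

Let $L_f>0$ be a Lipschitz constant of $\nabla f$. For $\alpha>0$, define

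$$T_\alpha(X)=\arg\min_{X'}\Big\{\alpha\tau\|X'\|_*+\tfrac12\|X'-X+\alpha\nabla f(X)\|_F^2\Big\}.$$

Given a constant $\underline\alpha\in(0,1/L_f]$, the PGM is the iteration

$$X^{k+1}=T_{\alpha_k}(X^k),\qquad\underline\alpha\le\alpha_k\le1/L_f.\tag{6}$$

The residual map is $R(X)=T_1(X)-X$. We say that an instance *satisfies the error bound* if for every $\zeta\ge v^*$ there are $\eta,\epsilon>0$ such that

$$\operatorname{dist}(X,\mathcal X)\le\eta\|R(X)\|_F\quad\text{whenever } F(X)\le\zeta\text{ and }\|R(X)\|_F\le\epsilon.\tag{7}$$

We use two standard facts [2, Theorems 10.9 and 10.16]. First,

$$\alpha\|R(X)\|_F\le\|T_\alpha(X)-X\|_F\le\|R(X)\|_F\qquad\text{for }0<\alpha\le1.\tag{8}$$

Second, if $0<\alpha\le1/L_f$ and $X^+=T_\alpha(X)$, then for all $X'$,

$$\psi(X^+)\le\psi(X')+\frac1{2\alpha}\Big(\|X'-X\|_F^2-\|X'-X^+\|_F^2\Big).\tag{9}$$

Taking $X'=X$ and $X'=\bar X\in\mathcal X$ in (9) gives

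$$\psi(X^+)\le\psi(X),\qquad\|X^+-X\|_F^2\le2\alpha\psi(X),\qquad\|X^+-\bar X\|_F\le\|X-\bar X\|_F.\tag{10}$$

## 3 Main Results

We call $\mathcal A$ *facial* if for every certificate $Y$ there is a subspace $\mathcal H$ with $\mathcal L_Y=\mathbb S_0(\mathcal H)$. We call it *face-injective* if $\mathcal L_Y=\{0\}$ for every certificate $Y$. Face-injective operators are facial. By (3), and by (5) with $\bar Z=I$, they are exactly the operators for which (1) has a unique solution for all admissible data.

**Theorem 3.1 (Error Bound for All Data)** *For a linear operator $\mathcal A$, the following are equivalent:*

*(a) The error bound holds for all admissible data.*

*(b) For some $\tau>0$, the error bound holds for the square loss with every $b\in\mathbb R^p$.*

*(c) The operator $\mathcal A$ is facial.*

*(d) For all admissible data, the optimal solution set has the form*

$$\mathcal X=X_0+\{U_1GV_1^T:G\succeq0,\ \operatorname{tr}G=c\},$$

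*where $c\ge0$ and $U_1,V_1$ have orthonormal columns.*

The same condition decides the behavior of the algorithm. This requires a separate argument, since the failure of an error bound does not by itself produce a slow trajectory.

**Theorem 3.2 (Convergence Dichotomy for the PGM)**

*(a) If $\mathcal A$ is facial, then for all admissible data and every $X^0$, the iterates (6) converge R-linearly to a point of $\mathcal X$, and $F(X^k)$ converges R-linearly to $v^*$.*

*(b) If $\mathcal A$ is not facial, then for every $\tau>0$ there is a square loss with the following property. For each $\underline\alpha$, there is a non-empty open set $\mathcal O\subset\mathbb R^{m\times n}$ such that every sequence (6) with $X^0\in\mathcal O$ satisfies*

$$\operatorname{dist}(X^k,\mathcal X)\ge\frac c{\sqrt k}\quad\text{and}\quad F(X^k)-v^*\ge\frac c{k^2}\qquad\text{for all }k\ge1,$$

*where $c>0$ may depend on $X^0$.*

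Theorems 3.1 and 3.2 are proved in Section 4. Our last theorem shows that facial operators are plentiful even within highly structured families.

**Theorem 3.3 (Generic Features)** *Let $\mathcal B:\mathbb R^{q\times n}\to\mathbb R^p$ be an arbitrary linear operator. For $W\in\mathbb R^{q\times m}$, put $\mathcal A_W(X)=\mathcal B(WX)$. There is a non-zero polynomial $\pi$ such that $\mathcal A_W$ is face-injective whenever $\pi(W)\ne0$. For each such $W$ and all admissible data, the solution is unique, the error bound holds, and the PGM converges R-linearly.*

**Proof.** By Theorems 3.1 and 3.2, it suffices to prove the first assertion. Consider the tuples $(W,y,X_1,X_2)$ such that, with $Y=W^T\mathcal B^*(y)$,

$$\|Y\|\le1,\qquad\langle Y,X_i\rangle=\|X_i\|_*\ \ (i=1,2),\qquad X_1\ne X_2,\qquad\mathcal B(W(X_1-X_2))=0.\tag{11}$$

They form a semialgebraic set, so its projection $\mathcal W$ onto the first factor is semialgebraic. If $\mathcal A_W$ is not face-injective, then $W\in\mathcal W$: write a non-zero $Z\in\mathcal L_Y$ as $Z_1-Z_2$ with $Z_i\succeq0$, and take $X_i=UZ_iV^T$. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial. Hence, it suffices to show that $\mathcal W$ has empty interior.

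Suppose not. A semialgebraic family of non-empty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [7, Chapters 6 and 7]. Thus, on some open ball, we can choose a solution of (11) such that $y(W)$ is $C^1$. Fix $W_0$ in this ball, let $y,Y,X_1,X_2$ be the objects chosen at $W_0$, and put $D=X_1-X_2$.

On the ball, the function $W\mapsto\langle W^T\mathcal B^*(y(W)),X_i\rangle$ is at most $\|X_i\|_*$, with equality at $W_0$. Its derivative at $W_0$ therefore vanishes. Subtracting the derivatives for $i=1,2$ in a direction $\dot W$ gives

$$\dot y^T\mathcal B(W_0D)+\langle\mathcal B^*(y),\dot WD\rangle=0,$$

where $\dot y$ is the corresponding derivative of $y(\cdot)$. The first term is zero by (11). Since $\dot W$ is arbitrary, $\mathcal B^*(y)D^T=0$, and so $YD^T=0$.

On the other hand, one of $X_1,X_2$ is non-zero, so $Y$ is a certificate for $\mathcal A_{W_0}$. By (2), $D=UZV^T$ for a non-zero $Z\in\mathbb S^r$. Then $YD^T=UZU^T\ne0$, a contradiction. $\square$

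Taking $q=m$ and $\mathcal B=\mathcal A$, we see that the assertion of [13] becomes true for any given operator after almost every change of basis in $\mathbb R^m$. The change of basis can be taken arbitrarily close to the identity.

## 4 Proof of the Classification

Proposition 2.3 reduces (1) to the intersection of $\mathbb S^r_+$ with a translate of $\mathcal L_Y$. By (5), every translate that meets the cone occurs. The following lemma describes when all of these intersections are well behaved.

**Lemma 4.1** *For a subspace $\mathcal L\subseteq\mathbb S_0(\mathbb R^r)$, the following are equivalent:*

*(a) (Hoffman's Bound) For every $\bar Z\succeq0$, there is a $\kappa>0$ such that*

$$\operatorname{dist}\big(Z,(\bar Z+\mathcal L)\cap\mathbb S^r_+\big)\le\kappa\operatorname{dist}(Z,\bar Z+\mathcal L)\qquad\text{for all }Z\succeq0.$$

*(b) (No Tangency) If $S\in\mathcal L^\perp\cap\mathbb S^r_+$ and $D\in\mathcal L$ satisfy $SDS=0$, then $DS=0$.*

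*(c) (Rigidity) $\mathcal L=\mathbb S_0(\mathcal H)$ for some subspace $\mathcal H\subseteq\mathbb R^r$.*

*In this case, for every $\bar Z\succeq0$, the set $(\bar Z+\mathcal L)\cap\mathbb S^r_+$ is a translate of $\{G\in\mathbb S(\mathcal H):G\succeq0,\ \operatorname{tr}G=c\}$ for some $c\ge0$.*

The pairs excluded in (b) are akin to Pataki's certificates for badly behaved semidefinite systems [16]. The substance of the lemma is that (b) implies (c). We first derive the main theorems from it.

**Proof.** [Theorems 3.1 and 3.2(a)] Suppose that $\mathcal A$ is facial. Fix admissible data and $\zeta\ge v^*$. By Proposition 2.3 and Lemma 4.1(a), there is a $\mu>0$ such that

$$\psi(X)\ge\mu\operatorname{dist}(X,\mathcal X)^2\qquad\text{whenever }F(X)\le\zeta.$$

The passage from this inequality to the error bound is standard [9]. Let $F(X)\le\zeta$ and $X^+=T_\alpha(X)$ with $\alpha\le1/L_f$. Then $F(X^+)\le\zeta$ by (10). Taking $X'$ in (9) to be the projection of $X$ onto $\mathcal X$ yields

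$$\operatorname{dist}(X^+,\mathcal X)\le\rho_\alpha\operatorname{dist}(X,\mathcal X),\qquad\psi(X^+)\le\frac{\operatorname{dist}(X,\mathcal X)^2}{2\alpha},\tag{12}$$

where $\rho_\alpha=(1+2\alpha\mu)^{-1/2}<1$. For $\alpha=\min\{1,1/L_f\}$, we obtain from (8) and (12) that

$$(1-\rho_\alpha)\operatorname{dist}(X,\mathcal X)\le\|X^+-X\|_F\le\|R(X)\|_F.$$

This proves (c)⇒(a) in Theorem 3.1.

Now take $\zeta=F(X^0)$. By (12), both $\operatorname{dist}(X^k,\mathcal X)$ and $\psi(X^k)$ tend to zero R-linearly. By (10), $\|X^j-X^k\|_F\le2\operatorname{dist}(X^k,\mathcal X)$ for $j\ge k$. This proves Theorem 3.2(a).

The implication (c)⇒(d) follows from Proposition 2.3 and the last assertion of Lemma 4.1. For (d)⇒(c), let $Y$ be a certificate with $\mathcal L_Y\ne\{0\}$, and use (5) with $\bar Z=I$. By (3), the subspace parallel to $\mathcal X$ is $U\mathcal L_YV^T$. By (d), it equals $U_1\mathbb S_0(\mathbb R^j)V_1^T$ for some $j\ge2$. Hence, the ranges of the matrices in $\mathcal L_Y$ span a $j$-dimensional space $\mathcal H$, and $\dim\mathcal L_Y=t(j)-1$. Since $\mathcal L_Y\subseteq\mathbb S_0(\mathcal H)$, equality holds.

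Finally, (a)⇒(b) is trivial. The implication (b)⇒(c) is proved in Section 4.2, together with Theorem 3.2(b). $\square$

### 4.1 Proof of Lemma 4.1

The implication (c)⇒(a) and the last assertion follow from a Schur complement computation, which is given in the supplementary material.

To prove (a)⇒(b), suppose that $(S,D)$ violates (b). Then $S$ is non-zero and singular. In a suitable orthonormal basis,

$$S=\begin{bmatrix}0&0\\0&S_{22}\end{bmatrix},\quad S_{22}\succ0,\qquad D=\begin{bmatrix}D_{11}&D_{12}\\D_{21}&0\end{bmatrix},\quad D_{12}\ne0.\qquad\text{Put }\bar Z=\begin{bmatrix}I&0\\0&0\end{bmatrix}.\tag{13}$$

Every $Z\in(\bar Z+\mathcal L)\cap\mathbb S^r_+$ is orthogonal to $S$, so $Z_{22}=0$ and $Z_{12}=0$. For $N\in\mathcal L$ with $N_{22}=0$ and $\|N\|_F\le1/2$, define

$$\Phi(N)=\bar Z+N+\begin{bmatrix}0&0\\0&N_{21}(I+N_{11})^{-1}N_{12}\end{bmatrix}\succeq0.\tag{14}$$

As $s\downarrow0$, the matrix $\Phi(sD)$ is within $O(s^2)$ of $\bar Z+\mathcal L$. Its distance from $(\bar Z+\mathcal L)\cap\mathbb S^r_+$ is at least $s\|D_{12}\|_F$. Thus, (a) fails.

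It remains to prove (b)⇒(c). We may assume that $\mathcal L\ne\{0\}$. Property (b) is preserved when $\mathbb R^r$ is replaced by the span of the ranges of the matrices in $\mathcal L$. Hence, we may also assume that *no non-zero vector is annihilated by all of $\mathcal L$*. We must then show that $\dim\mathcal L=t(r)-1$.

We use the following standard dimension count. Let $\mathcal M\subseteq\mathbb S(\mathcal E)$ be a subspace. Suppose that $BB^T$ has rank $j$ and generates an extreme ray of the cone $\mathcal M^\perp\cap\mathbb S(\mathcal E)\cap\mathbb S^r_+$. Then

$$\dim\{B^TDB:D\in\mathcal M\}=t(j)-1.\tag{15}$$

Indeed, if $M\in\mathcal M^\perp\cap\mathbb S(\operatorname{range}B)$, then $BB^T\pm sM$ lies in the cone for small $s$, so $M$ is a multiple of $BB^T$. The compressions of the matrices in $\mathcal M$ to $\operatorname{range}B$ therefore form a hyperplane in $\mathbb S(\operatorname{range}B)$, which gives (15).

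Let $\mathcal K=\mathcal L^\perp\cap\mathbb S^r_+$. This closed pointed cone contains $I$, and each of its non-zero elements is a sum of generators of extreme rays. Choose such a generator $S$ of least rank $\ell$. Then every non-zero element of $\mathcal K$ has rank at least $\ell$. Moreover, $\ell\ge2$. Indeed, if $S=xx^T$, then $x^TDx=0$ for all $D\in\mathcal L$, and (b) gives $Dx=0$ for all $D\in\mathcal L$, which we have excluded.

#### 4.1.1 Combining Two Extreme Rays

Let $\mathcal P=\operatorname{range}S$ and $\mathcal E=\mathcal P^\perp$, and let $\Pi$ be the orthogonal projector onto $\mathcal P$. Write

$$\mathcal L=\mathcal L_0\oplus\mathcal L_1,\qquad\mathcal L_0=\{D\in\mathcal L:SDS=0\}.$$

By (15), $\dim\mathcal L_1=t(\ell)-1$. By (b), $\mathcal L_0\subseteq\mathbb S(\mathcal E)$.

**Proposition 4.2** *We have $\mathcal L_0=\{0\}$.*

**Proof.** Suppose not. The cone $\mathcal L_0^\perp\cap\mathbb S(\mathcal E)\cap\mathbb S^r_+$ contains $I-\Pi$, because the matrices in $\mathcal L_0$ are traceless. Write $I-\Pi$ as a sum of generators of extreme rays of this cone. For a non-zero $D_0\in\mathcal L_0$, one of the summands $S_0$ satisfies

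$$D_0S_0\ne0.\tag{16}$$

Let $a=\operatorname{rank}S_0$ and $j=\max\{a,\ell\}$. Factor $S=B_0B_0^T$ and $S_0=GG^T$ with $B_0,G\in\mathbb R^{r\times j}$. The columns of $B_0$ span $\mathcal P$, and those of $G$ lie in $\mathcal E$. The idea is to add these factors, rather than the matrices $S$ and $S_0$, so that the rank stays at most $j$.

Consider the equations

$$\langle D,(B+\epsilon G)(B+\epsilon G)^T\rangle=0\qquad(D\text{ in a basis of }\mathcal L_1),\tag{17}$$

where the unknown $B\in\mathbb R^{r\times j}$ has its columns in $\mathcal P$. They hold at $(B,\epsilon)=(B_0,0)$, where their gradients with respect to $B$ are $2\Pi DB_0$. These gradients are linearly independent, since the map $D\mapsto\Pi DB_0$ is injective on $\mathcal L_1$. By the implicit function theorem, (17) has solutions $B_\epsilon$ with $B_\epsilon\to B_0$ as $\epsilon\to0$.

Fix $\epsilon\ne0$ so small that, with $Q=B_\epsilon+\epsilon G$, the map $D\mapsto\Pi DQ$ is still injective on $\mathcal L_1$. For $D\in\mathcal L_0$, we have

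$$\Pi D=0,\qquad DQ=\epsilon DG,\qquad Q^TDQ=\epsilon^2G^TDG.\tag{18}$$

In particular, $\langle D,QQ^T\rangle=\epsilon^2\langle D,S_0\rangle=0$ for $D\in\mathcal L_0$. Together with (17), this shows that $QQ^T\in\mathcal K$. Therefore, $\varphi(D)=Q^TDQ$ defines a linear map $\varphi:\mathcal L\to\mathbb S_0(\mathbb R^j)$.

Suppose that $\varphi(D)=0$. Applying (b) to $QQ^T$ gives $DQ=0$, and hence $\Pi DQ=0$. By (18) and the choice of $\epsilon$, the $\mathcal L_1$-component of $D$ vanishes. Using (18) again, we conclude that

$$\ker\varphi=\{D\in\mathcal L_0:G^TDG=0\},\qquad\text{and}\qquad DG=0\text{ for all }D\in\ker\varphi.\tag{19}$$

By (15), applied to $\mathcal L_0$ and $S_0$, this kernel has codimension $t(a)-1$ in $\mathcal L_0$. It follows that

$$\big(t(\ell)-1\big)+\big(t(a)-1\big)=\operatorname{rank}\varphi\le t(\max\{a,\ell\})-1.$$

Thus, $\min\{a,\ell\}=1$, and so $a=1$. But then $\ker\varphi=\mathcal L_0$, and (19) gives $D_0G=0$. This contradicts (16). $\square$

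#### 4.1.2 Completing the Proof

By Proposition 4.2, $\dim\mathcal L=t(\ell)-1$. As in [21], we now invoke the following theorem of Barvinok [1, Theorem 1.2]:

*Let $s\ge1$ and $r\ge s+2$. If an affine subspace of $\mathbb S^r$ of codimension $t(s+1)$ meets $\mathbb S^r_+$ in a non-empty bounded set, then this set contains a matrix of rank at most $s$.*

The affine space $\{M\in\mathcal L^\perp:\operatorname{tr}M=1\}$ has codimension $t(\ell)$. Its intersection with $\mathbb S^r_+$ is bounded and contains $I/r$. If $r>\ell$, then the theorem with $s=\ell-1\ge1$ gives a non-zero element of $\mathcal K$ of rank less than $\ell$, which is impossible. Hence, $r=\ell$ and $\dim\mathcal L=t(r)-1$. This completes the proof of Lemma 4.1. $\square$

### 4.2 Construction of Slow Trajectories

Suppose that $\mathcal A$ is not facial, and fix $\tau>0$. We show that the error bound fails for some square loss, and we prove Theorem 3.2(b). The rate $k^{-1/2}$ is familiar from alternating projections between tangent sets; see, e.g., [3]. Here we have no explicit formula for the iterates, so we construct an invariant region using (9).

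#### 4.2.1 The Instance

By Lemma 4.1, there is a certificate $Y$ such that $\mathcal L=\mathcal L_Y$ admits a pair $(S,D)$ as in (13). Take $\bar Z$ from (13), put $\bar X=U\bar ZV^T$, and define $b$ by (5). Then

$$\psi(X)=\tfrac12\|\mathcal A(X-\bar X)\|_2^2+\tau\big(\|X\|_*-\langle Y,X\rangle\big).$$

We identify $Z\in\mathbb S^r$ with $UZV^T$, which preserves inner products. Let

$$\mathcal N=\{N\in\mathcal L:N_{22}=0\},\qquad\mathcal N_0=\{N\in\mathcal N:N_{12}=0\},$$

and let $\mathcal N_1$ be the orthogonal complement of $\mathcal N_0$ in $\mathcal N$. Since $D\in\mathcal N\setminus\mathcal N_0$, we have $\mathcal N_1\ne\{0\}$. Every $X\in\mathbb R^{m\times n}$ has a unique decomposition

$$X=\bar X+N_0+N_1+E,\qquad N_i\in\mathcal N_i,\quad E\perp\mathcal N.$$

Put $d(X)=\|N_1\|_F$. The remark following (13) shows that $\mathcal X\subseteq\bar X+\mathcal N_0$, so

$$\operatorname{dist}(X,\mathcal X)\ge d(X).\tag{20}$$

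Let $N=N_0+N_1\in\mathcal N$ with $\|N\|_F\le1/2$. The last term in (14) is orthogonal to $\mathcal N$, and its norm is at most $2\|N_{12}\|_F^2\le\|N_1\|_F^2$. Since $\Phi(N)\succeq0$ and $\mathcal A(N)=0$, we obtain

$$\|\Phi(N)-\bar X-N\|_F\le\|N_1\|_F^2,\qquad d(\Phi(N))=\|N_1\|_F,\qquad\psi(\Phi(N))\le\tfrac12\|\mathcal A\|^2\|N_1\|_F^4.\tag{21}$$

By (8), (10), and (21), $\|R(\Phi(N_1))\|_F=O(\|N_1\|_F^2)$ as $N_1\to0$ in $\mathcal N_1$. In view of (20), the error bound fails. This proves (b)⇒(c) in Theorem 3.1.

From now on, suppose that $\|X-\bar X\|_F\le1/4$. Implied constants depend only on the instance and $\underline\alpha$. We claim that

$$\|E\|_F^2=O(\psi(X)),\qquad d(X)^4=O(\psi(X)).\tag{22}$$

Write $\psi=\psi(X)$, and take $Z\succeq0$ as in (4). Since $S$ is orthogonal to $\bar Z+\mathcal L$, we have $\langle S,Z\rangle=O(\sqrt\psi)$. Therefore,

$$\|Z_{22}\|_F=O(\sqrt\psi),\qquad\|Z_{12}\|_F^2\le\operatorname{tr}Z_{11}\operatorname{tr}Z_{22}=O(\sqrt\psi).$$

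Thus, $Z-\bar Z$ is within $O(\sqrt\psi)$ of both $\mathcal L$ and $\{M\in\mathbb S^r:M_{22}=0\}$. As these are linear subspaces, it is within $O(\sqrt\psi)$ of their intersection $\mathcal N$. This gives the first estimate in (22). It follows that $Z-\bar Z=N_0+N_1+O(\sqrt\psi)$, so $(N_1)_{12}=O(\psi^{1/4})$. The second estimate follows because $N\mapsto N_{12}$ is injective on $\mathcal N_1$.

#### 4.2.2 An Invariant Region

Let $\underline\alpha\le\alpha\le1/L_f$, and write $X^+=T_\alpha(X)$, $\Delta=X^+-X$, and $d=d(X)$. Apply (9) with

$$X'=(1-\theta)X+\theta\,\Phi(N_0+N_1),\qquad0<\theta<1.$$

By (21), $\|X'-X\|_F\le\theta(\|E\|_F+d^2)$. Hence, convexity of $\psi$, (21), and (22) give

$$\psi(X^+)\le(1-\theta)\psi(X)+\theta\,O(d^4)+\theta^2\,O(\psi(X)+d^4).$$

Fix $\theta$ small enough that, for some constant $C_1$,

$$\psi(X^+)\le(1-\theta/2)\psi(X)+C_1d^4.\tag{23}$$

Put $\gamma=\max\{4C_1/\theta,\|\mathcal A\|^2\}$. For $0<\delta\le1/4$, define

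$$\mathcal O=\{X:\|X-\bar X\|_F<\delta,\ \psi(X)<\gamma\,d(X)^4\}.$$

This set is open. By (21), it contains $\Phi(N_1)$ for all small non-zero $N_1\in\mathcal N_1$.

Let $X\in\mathcal O$, so that $0<d<\delta$. By (10), $\|\Delta\|_F\le C_2d^2$ with $C_2=\sqrt{2\gamma/L_f}$. Hence, $d(X^+)\ge(1-C_2\delta)d$. Choose $\delta$ so that $1-C_2\delta>(1-\theta/4)^{1/4}$. Then (23) yields

$$\psi(X^+)\le(1-\theta/4)\gamma d^4<\gamma\,d(X^+)^4.$$

Also, $\|X^+-\bar X\|_F<\delta$ by (10). Thus, $X^+\in\mathcal O$.

#### 4.2.3 The Rate of Decrease

For $X\in\mathcal O$, take $X'=\Phi(N_0+2N_1)$. By (21) and (22), $X'-X=N_1+O(d^2)$ and $\psi(X')=O(d^4)$. Inequality (9) implies that

$$0\le\alpha\psi(X')+\langle X'-X,\Delta\rangle=\langle N_1,\Delta\rangle+O(d^4).$$

Consequently, there is a constant $C_3>0$, independent of $\delta$, such that

$$d(X^+)^2\ge d^2+2\langle N_1,\Delta\rangle\ge d^2-C_3d^4.$$

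Decrease $\delta$, if necessary, so that $C_3\delta^2\le1/2$. Then $d(X^+)^{-2}\le d^{-2}+2C_3$. Since $\mathcal O$ is invariant, every sequence (6) that starts in $\mathcal O$ satisfies

$$d(X^k)^2\ge\frac1{d(X^0)^{-2}+2C_3k}.$$

Together with (20) and (22), this proves Theorem 3.2(b). $\square$

## 5 Applications and Examples

We now apply the theorems to the models discussed in [13] and to two further examples.

**Rank-One Measurements:** Suppose that the range of $\mathcal A^*$ is spanned by rank-one matrices, as in matrix completion and in multi-task and multi-label learning. Then *the PGM converges linearly for all admissible data and starting points if and only if the solution is unique for all admissible data.*

To prove this, it suffices to exclude $\mathcal L_Y=\mathbb S_0(\mathcal H)$ with $\dim\mathcal H\ge2$. In that case, for each measurement $ac^T$, the quadratic form $x\mapsto(a^TUx)(c^TVx)$ would be constant on the unit sphere of $\mathcal H$. Its first factor vanishes somewhere on that sphere, so the constant is zero. Since $Y$ is a combination of the measurements, $\|x\|_2^2=\langle Y,Uxx^TV^T\rangle=0$ on $\mathcal H$, a contradiction.

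**Multi-Task and Multi-Label Learning:** Let the rows of $W$ be the feature vectors, so that $(WX)_{ij}$ is the prediction for sample $i$ and task or label $j$. Let $\mathcal B$ select any fixed set of entries. If $W$ has a density, then Theorem 3.3 applies with probability one. On this single event, uniqueness and linear convergence hold for all responses and all $\tau>0$, for both the square and logistic losses. The responses may depend arbitrarily on $W$, and no lower bound on the sample size is needed.

**Matrix Classification:** Suppose that the measurement matrices are symmetric and that their span has dimension at least two and contains a positive definite matrix $P$. This holds almost surely for the Wishart design used in [13]. Then *$\mathcal A$ is not facial.*

Indeed, $\lambda_{\max}+\lambda_{\min}$ is odd and continuous on the unit sphere of the span, so it has a zero. After scaling, we obtain a certificate $Y$ with unit eigenvectors $u_\pm$ for the eigenvalues $\pm1$. Choose $x_\pm$ with $Ux_\pm=u_\pm$, so that $Vx_\pm=\pm u_\pm$. The matrix $Z=x_+x_-^T+x_-x_+^T$ belongs to $\mathcal L_Y$, because $UZV^T$ is skew-symmetric. If $\mathcal L_Y=\mathbb S_0(\mathcal H)$, then $x_+x_+^T-x_-x_-^T\in\mathcal L_Y$ as well. This gives $\langle P,u_+u_+^T+u_-u_-^T\rangle=0$, which is false.

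Thus, continuously distributed measurements do not always suffice. This does not contradict the experiments in [13], which use particular labels and starting points.

**A Facial Operator That Is Not Face-Injective:** For $3\times3$ matrices, let $\mathcal A$ record the last row, the last column, and $X_{11}+X_{22}$. The leading $2\times2$ block of any certificate $Y$ equals $cI$ for some $c$. Let $\mathcal H=\{x:(Ux)_3=(Vx)_3=0\}$. The matrix $X=UZV^T$ has zero last row and column exactly when $Z\in\mathbb S(\mathcal H)$, and then

$$\operatorname{tr}Z=\langle Y,X\rangle=c(X_{11}+X_{22}).$$

If $\mathcal H\ne\{0\}$, this forces $c\ne0$. In all cases, $\mathcal L_Y=\mathbb S_0(\mathcal H)$, so $\mathcal A$ is facial.

For $Y=I$ and $\bar X=\operatorname{Diag}(1,0,0)$, the solution set of the instance (5) is a disk of matrices of rank at most $2$, whereas $r=3$. The error bound holds, although both uniqueness and strict complementarity fail.

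**Hardness of Recognition:** Let $\ker\mathcal A$ be spanned by $D=\operatorname{Diag}(\sigma_1,\dots,\sigma_n)$, where the $\sigma_i$ are positive integers. No space $\mathbb S_0(\mathcal H)$ has dimension one, so $\mathcal A$ fails to be facial exactly when some $\mathcal L_Y$ is non-zero. In that case, $D=UZV^T$ with $Z$ symmetric and traceless, so $\sum_is_i\sigma_i=0$ for some signs $s_i$. Conversely, such signs give the certificate $Y=\operatorname{Diag}(s)$, with $U=I$, $V=Y$, and $DY\in\mathcal L_Y$.

Since PARTITION is NP-complete [11], *it is coNP-hard to decide whether a rational operator satisfies the error bound for all data.*

## 6 Conclusion

We have characterized the linear operators for which trace norm regularization satisfies a Lipschitzian error bound for all data. The same condition separates linear convergence of the PGM from an $\Omega(1/k^2)$ lower bound. It holds for every operator after a generic change of features, although it is hard to recognize in general. Our results do not give explicit convergence factors, and the slow starting points that we construct need not include $X^0=0$. It would be interesting to determine the operators for which the PGM converges linearly from that particular starting point.

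## References

[1] A. Barvinok. A Remark on the Rank of Positive Semidefinite Matrices Subject to Affine Constraints. *Discrete & Computational Geometry*, 25:23–31, 2001.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] J. M. Borwein, G. Li, and L. Yao. Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets. *SIAM Journal on Optimization*, 24(1):498–527, 2014.

[4] Y. Cui, C. Ding, and X. Zhao. Quadratic Growth Conditions for Convex Matrix Optimization Problems Associated with Spectral Functions. *SIAM Journal on Optimization*, 27(4):2332–2355, 2017.

[5] Y. Cui, T. Hoheisel, T. T. A. Nghia, and D. Sun. Lipschitz Stability of Least-Squares Problems Regularized by Functions with $C^2$-Cone Reducible Conjugates. arXiv:2409.13118, 2024.

[6] Y. Cui and D. Sun. A Complete Characterization on the Robust Isolated Calmness of the Nuclear Norm Regularized Convex Optimization Problems. arXiv:1702.05914, 2017.

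[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic Minimizing Behavior in Semialgebraic Optimization. *SIAM Journal on Optimization*, 26(1):513–534, 2016.

[9] D. Drusvyatskiy and A. S. Lewis. Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods. *Mathematics of Operations Research*, 43(3):919–948, 2018.

[10] G. Ewald, D. G. Larman, and C. A. Rogers. The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space. *Mathematika*, 17:1–20, 1970.

[11] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[12] T. Hoheisel and E. Paquette. Flatness of the Nuclear Norm Sphere, Simultaneous Polarization, and Uniqueness in Nuclear Norm Minimization. arXiv:2205.08442, 2022.

[13] K. Hou, Z. Zhou, A. M.-C. So, and Z.-Q. Luo. On the Linear Convergence of the Proximal Gradient Method for Trace Norm Regularization. In *Advances in Neural Information Processing Systems 26*, 2013.

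[14] Z.-Q. Luo and P. Tseng. Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach. *Annals of Operations Research*, 46(1):157–178, 1993.

[15] T. T. A. Nghia. Geometric Characterizations of Lipschitz Stability for Convex Optimization Problems. arXiv:2402.05215, 2024.

[16] G. Pataki. Bad Semidefinite Programs: They All Look the Same. *SIAM Journal on Optimization*, 27(1):146–172, 2017.

[17] G. Pataki. Strict Complementarity in Semidefinite Programming, Singularity Degree, and the (Dis)connection of Forward and Backward Errors. arXiv:2607.12942, 2026.

[18] J. F. Sturm. Error Bounds for Linear Matrix Inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

[19] R. J. Tibshirani. The Lasso Problem and Uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

[20] P. Tseng. Approximation Accuracy, Gradient Methods, and Error Bound for Structured Convex Optimization. *Mathematical Programming*, 125(2):263–295, 2010.

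[21] X. Zheng and C. Ding. Joint Error Bounds and Quadratic Growth in Nonlinear Semidefinite Programming. arXiv:2612.26632, 2026.

[22] Z. Zhou and A. M.-C. So. A Unified Approach to Error Bounds for Structured Convex Optimization Problems. *Mathematical Programming*, 165(2):689–728, 2017.

## Supplementary Material

### A Proof of Proposition 2.3

Let $Y=UV^T+Y'$ be a certificate. Put $\beta=1-\|Y'\|$ and $\mathcal C=\{UZV^T:Z\succeq0\}$. We first show that

$$\operatorname{dist}(X,\mathcal C)^2\le\frac6\beta\,\|X\|_*\big(\|X\|_*-\langle Y,X\rangle\big)\qquad\text{for all }X.\tag{24}$$

This also proves the non-trivial inclusion in (2).

For unit vectors $u,v$, write $u=Ua+u'$ and $v=Vc+v'$, where $a=U^Tu$ and $c=V^Tv$. Then

$$2(1-u^TYv)=\|a-c\|_2^2+\|u'\|_2^2+\|v'\|_2^2-2u'^TY'v'\ge\beta\big(\|a-c\|_2^2+\|u'\|_2^2+\|v'\|_2^2\big).$$

Moreover,

$$\|uv^T-Uaa^TV^T\|_F\le\|u'\|_2+\|v'\|_2+\|a-c\|_2.$$

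Hence, $\operatorname{dist}(uv^T,\mathcal C)^2\le(6/\beta)(1-u^TYv)$. Now let $X=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition. Since $\mathcal C$ is a convex cone,

$$\operatorname{dist}(X,\mathcal C)\le\sum_i\sigma_i\operatorname{dist}(u_iv_i^T,\mathcal C),$$

and (24) follows from the Cauchy–Schwarz inequality.

Next, let $\bar X\in\mathcal X$, $\bar z=\mathcal A(\bar X)$, and $Y=-\mathcal A^*(\nabla h(\bar z))/\tau$. Optimality gives $\|Y\|\le1$ and $\langle Y,\bar X\rangle=\|\bar X\|_*$. Therefore,

$$\psi(X)=\Big[h(\mathcal A(X))-h(\bar z)-\nabla h(\bar z)^T(\mathcal A(X)-\bar z)\Big]+\tau\Big[\|X\|_*-\langle Y,X\rangle\Big].$$

Both brackets are non-negative. If $\|Y\|<1$, the second bracket gives (a).

Suppose that $\|Y\|=1$. On each bounded set, the first bracket is at least a positive multiple of $\|\mathcal A(X)-\bar z\|_2^2$ by Assumption 2.1. Thus, $\psi(X)=0$ if and only if $\mathcal A(X)=\bar z$ and $X\in\mathcal C$, which is (3).

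Finally, let $X$ range over a bounded set, and let $UZV^T$ be its projection onto $\mathcal C$. By (24), $\|X-UZV^T\|_F=O(\sqrt{\psi(X)})$. Hence,

$$\|\mathcal A(U(Z-\bar Z)V^T)\|_2\le\|\mathcal A\|\,\|X-UZV^T\|_F+\|\mathcal A(X)-\bar z\|_2=O\big(\sqrt{\psi(X)}\big).$$

Since $\mathcal L_Y$ is the nullspace of $M\mapsto\mathcal A(UMV^T)$ on $\mathbb S^r$, we obtain (4). $\square$

### B Proof of (c)⇒(a) and the Last Assertion in Lemma 4.1

The case $\mathcal H=\{0\}$ is trivial. Otherwise, choose orthonormal coordinates in which $\mathcal H$ is spanned by the first $j$ basis vectors, and partition matrices accordingly. Given $\bar Z\succeq0$, put

$$\Sigma=\bar Z_{12}\bar Z_{22}^\dagger\bar Z_{21},\qquad J=\begin{bmatrix}I\\-\bar Z_{22}^\dagger\bar Z_{21}\end{bmatrix},\qquad c=\operatorname{tr}(\bar Z_{11}-\Sigma)\ge0,$$

where $\dagger$ denotes the pseudoinverse. If $j=r$, take $\Sigma=0$ and $J=I$. The elements of $\bar Z+\mathcal L$ are the matrices

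$$M(G)=\begin{bmatrix}\Sigma+G&\bar Z_{12}\\\bar Z_{21}&\bar Z_{22}\end{bmatrix},\qquad G\in\mathbb S^j,\quad\operatorname{tr}G=c.$$

We have $J^TM(G)J=G$. By the Schur complement criterion, $M(G)\succeq0$ if and only if $G\succeq0$. This proves the last assertion of the lemma.

Now let $Z\succeq0$, let $M(G)$ be its projection onto $\bar Z+\mathcal L$, and put $\delta=\|Z-M(G)\|_F$. Write $G=G_+-G_-$ for the decomposition into positive and negative parts. Since $J^TZJ\succeq0$, we have $\operatorname{tr}G_-\le j\|J\|^2\delta$. As $\operatorname{tr}G_+=c+\operatorname{tr}G_-$, there is an $s\in[0,1]$ with $\operatorname{tr}(sG_+)=c$. Then $M(sG_+)\in(\bar Z+\mathcal L)\cap\mathbb S^r_+$, and

$$\|Z-M(sG_+)\|_F\le\delta+(1-s)\operatorname{tr}G_++\operatorname{tr}G_-=\delta+2\operatorname{tr}G_-\le\big(1+2j\|J\|^2\big)\delta.$$

This proves (a). $\square$
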